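# THE INTEGER CARATHÉODORY RANK OF GENERIC AND RANDOM CONES

Claude

*Autonomous unpublished manuscript*

**Abstract :** The integer Carathéodory rank of a pointed rational cone is the least $k$ such that every integer vector of the cone is a non-negative integer combination of at most $k$ elements of its Hilbert basis. Sebő (1990) conjectured that it equals the dimension $n$. This is false for $n\ge 6$, but computer searches have suggested that counterexamples are rare.

We show that the failure is typical, in several precise senses. Let $\rho(n)$ be the largest rank in dimension $n$. The cones of rank $\rho(n)$ contain an open dense set. For fixed $n\ge3$, the cone generated by $N$ random integer points of height at most $T$ in the circular cone has rank exactly $\rho(n)$ with probability tending to 1, provided $N\to\infty$ and $T/N^{2/n}\to\infty$. For fixed $n\ge7$, the columns of a random $n\times N$ matrix with entries in $\{1,\dots,T\}$ generate a counterexample with probability tending to 1, if first $T$ and then $N$ tends to infinity.

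We also separate the rank from its asymptotic form. For $n\ge6$ there is a dense set of cones of rank $\rho(n)\ge\lfloor 7n/6\rfloor$ in which $n+1$ Hilbert basis elements suffice for all integer vectors outside a set of density zero.

## 1. Introduction

The question behind this paper was studied by Cook, Fonlupt and Schrijver (1986): *how many different elements of a Hilbert basis are needed to write an integer vector of its cone?* In the language of totally dual integral systems, it asks how sparse an integer optimal dual solution can be made. Much of the later work concerns the worst cone. Here we ask what happens for a typical cone.

Let $n\ge2$. Unless we say otherwise, a *cone* is a pointed, full dimensional cone in $\mathbb R^n$ generated by finitely many integer vectors. The *Hilbert basis* of a cone $C$ consists of those non-zero vectors of $C\cap\mathbb Z^n$ which are not the sum of two non-zero vectors of $C\cap\mathbb Z^n$.

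For $w\in C\cap\mathbb Z^n$, let $\ell_C(w)$ be the least number of different Hilbert basis elements of which $w$ is a non-negative integer combination. The *rank* of $C$ is
$$\mathrm{CR}(C):=\max\{\ell_C(w):w\in C\cap\mathbb Z^n\}.$$
Its *asymptotic rank* $\mathrm{CR}^a(C)$, introduced by Bruns and Gubeladze (1999), is the least $k$ such that the proportion of vectors $w\in C\cap\mathbb Z^n\cap[-R,R]^n$ with $\ell_C(w)\le k$ tends to 1 as $R\to\infty$. We write $\rho(n)$ for the maximum rank of a cone in $\mathbb R^n$, and $\rho_s(n)$ for the maximum over simplicial cones.

Sebő (1990) stated five conjectures, A to E. Each implies Conjecture A, whose existence part says that $\mathrm{CR}(C)=n$. Conjecture B says that $C$ is covered by cones generated by bases of $\mathbb Z^n$ chosen from the Hilbert basis. We shall use the following known results.

**Theorem 1.1**

**a.** (Sebő (1990)) *$\rho(n)\le 2n-2$, and $\rho(n)=n$ for $n\le3$.*

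**b.** (Bruns, Gubeladze, Henk, Martin and Weismantel (1999)) *$\rho(n)\ge\lfloor 7n/6\rfloor$ for $n\ge6$.*

**c.** (Bruns and Gubeladze (1999), Theorem 6.1) *If $\mathrm{CR}^a(C)=n$, then $\mathrm{CR}(C)=n$.*

Part b rests on one cone with ten generators, found by computer. Bruns (2007) reports that years of further searching produced only cones containing this one, and draws the heuristic conclusion that almost all cones satisfy Conjecture B. The scarcity of counterexamples is also discussed by Gubeladze (2023).

These experiments concern cones with small generators. For cones with many large generators we prove the opposite.

* The cones of rank $\rho(n)$ contain an open dense set. So for $n\ge6$ the cones satisfying any of the five conjectures are nowhere dense (Theorem 2.1).
* For $n\ge 3$, a cone generated by many random large integer points of the circular cone has rank exactly $\rho(n)$ with probability tending to 1 (Theorem 3.1).
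* For $n\ge3$, a random positive integer matrix with large entries and many columns gives rank at least $\rho(n-1)+1$ with probability tending to 1. A square one gives rank exactly $\rho_s(n)$ (Theorem 4.1, where the order of the limits is specified).
* For $n\ge6$ a dense set of cones has $\mathrm{CR}=\rho(n)$ and $\mathrm{CR}^a=n+1$ (Theorem 5.1). To our knowledge no cone with $\mathrm{CR}^a<\mathrm{CR}$ was known before.

We do not determine $\rho(n)$, and dimensions 4 and 5 remain open. Our theorems show that whatever happens in the worst cone happens in the typical one. The failure of the conjectures then follows from Theorem 1.1b.

We end the introduction with the simple fact on which the proofs are built: $\ell_C(w)$ does not change when $C$ is slightly enlarged. Instances of this appear in the examples of Bruns (2007).

For closed convex cones, rational or not, write $K\ll L$ if $K\setminus\{0\}\subseteq\operatorname{int}L$. Two elementary facts will be used freely.

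(1.1) *Let $K=\mathrm{cone}(b_1,\dots,b_s)$ be a cone, with non-zero generators, and let $K\ll L$. Put $c:=b_1+\dots+b_s$ and $K^\eta:=\mathrm{cone}(b_1-\eta c,\dots,b_s-\eta c)$. Then $K\ll K^\eta\ll L$ for all small $\eta>0$.*

Indeed, $c$ is interior to $K^\eta$, and therefore so is $b_i=(b_i-\eta c)+\eta c$. We always take $\eta$ rational.

(1.2) *If $x_1,\dots,x_s$ are non-zero real vectors and $K\ll\mathrm{cone}(x_1,\dots,x_s)\ll L$, then the same holds after a sufficiently small change of the $x_i$.*

The *divisors* of $w$ in $C$ are the elements of the finite set
$$D(C,w):=C\cap(w-C)\cap\mathbb Z^n .$$
Only divisors can occur in a representation of $w$. If a divisor is the sum of two integer vectors of $C$, then both are divisors. So the Hilbert basis elements available for $w$ are the non-zero divisors which are not the sum of two non-zero divisors. In particular, *$\ell_C(w)$ is determined by $w$ and the set $D(C,w)$.*

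A *certificate* is a triple $(K,L,w)$, where $K\ll L$ are cones, $w\in K\cap\mathbb Z^n$ and $D(K,w)=D(L,w)$. Its *value* is $\ell_K(w)$. By the previous paragraph,

(1.3) *if $(K,L,w)$ is a certificate of value $k$, then $\ell_C(w)=k$ for every cone $C$ with $K\subseteq C\subseteq L$.*

The image of a certificate under an element of $GL_n(\mathbb Z)$ is a certificate of the same value.

**Lemma 1.2** *For every cone $K$ and every $w\in K\cap\mathbb Z^n$ there is a certificate $(K,L,w)$. In particular there is a certificate of value $\rho(n)$.*

**Proof.** Write $K=\{x:f_j(x)\ge0\ (j=1,\dots,m)\}$ with integer linear forms $f_j$. The form $\sigma:=f_1+\dots+f_m$ is positive on $K\setminus\{0\}$. Let $\varepsilon:=1/(\sigma(w)+1)$ and
$$L:=\{x: f_j(x)+\varepsilon\sigma(x)\ge0\quad(j=1,\dots,m)\}.$$
Clearly $K\ll L$. Adding the inequalities shows that $\sigma\ge0$ on $L$. If $x$ and $-x$ both lie in $L$, then $\sigma(x)=0$, so all $f_j(x)$ vanish and $x=0$. Thus $L$ is pointed.

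Let $z\in D(L,w)$. Since $\sigma(w-z)\ge0$, we have $f_j(z)\ge-\varepsilon\sigma(w)>-1$. As $f_j(z)$ is an integer, $z\in K$. In the same way $w-z\in K$.

Q.E.D.

## 2. Generic cones

Call a set of the form $\{C: K\ll C\ll L\}$, where $K\ll L$ are cones, an *interval*. The intervals are a base of the usual topology on cones, given by the Hausdorff distance of their intersections with the unit ball.

**Theorem 2.1** *Let $K\ll L$ be cones in $\mathbb R^n$. There are cones $K',L'$ with $K\subseteq K'\ll L'\subseteq L$, and an integer vector $w\in K'$, such that $\ell_C(w)=\rho(n)$ for every cone $C$ with $K'\subseteq C\subseteq L'$. Hence the cones of rank $\rho(n)$ contain an open dense set.*

We have to place a certificate so that its inner cone fits into $L$, while its outer cone, which may be only slightly larger, contains all of $K$. One shear does both.

Call $(v,\varphi)$ an *axis* if $v$ is a primitive integer vector, $\varphi$ is a primitive integer linear form, and $\varphi(v)=0$. Given an axis, we can extend $v$ to a basis of $\mathbb Z^n\cap\ker\varphi$, and then add a vector with $\varphi=1$ to get a basis of $\mathbb Z^n$. Hence $GL_n(\mathbb Z)$ acts transitively on axes.

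**Lemma 2.2** *If $K\ll L$ are cones, there is an axis $(v,\varphi)$ with $v\in(\operatorname{int}L)\setminus K$ and $\varphi>0$ on $K\setminus\{0\}$.*

**Proof.** Choose any primitive $v\in(\operatorname{int}L)\setminus K$. Since $L$ is pointed, $-v\notin K$, so the line $\mathbb Rv$ meets $K$ only in $0$. Hence the image of $K$ in $\mathbb R^n/\mathbb Rv$ is pointed, and non-zero vectors of $K$ have non-zero images. Take a rational form on the quotient which is positive on these images, and scale it.

Q.E.D.

**Lemma 2.3** *Let $(v,\varphi)$ be an axis, let $U$ be an open convex cone containing $v$, and let $Y$ be a finite set of real vectors on which $\varphi$ is negative. There is a certificate $(K_1,L_1,w_1)$ of value $\rho(n)$ with*
$$K_1\setminus\{0\}\subseteq U,\qquad Y\subseteq\operatorname{int}L_1 .$$

**Proof.** Let $(K_0,L_0,w_0)$ be a certificate of value $\rho(n)$. By Lemma 2.2 and the transitivity on axes, we may suppose that $v\in\operatorname{int}L_0$ and that $\varphi>0$ on $K_0\setminus\{0\}$. For a positive integer $t$ define $g_t\in GL_n(\mathbb Z)$ by
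$$g_t(x):=x+t\varphi(x)v,\qquad\text{so that}\qquad g_t^{-1}(x)=x-t\varphi(x)v .$$
If $x$ is a generator of $K_0$, the direction of $g_t(x)$ tends to that of $v$. So $g_t(x)\in U$ for large $t$. If $y\in Y$, the direction of $g_t^{-1}(y)$ also tends to that of $v$. So $g_t^{-1}(y)\in\operatorname{int}L_0$ for large $t$. Take $(g_tK_0,\,g_tL_0,\,g_tw_0)$.

Q.E.D.

**Proof of Theorem 2.1.** Apply Lemma 2.2 to $K\ll L$ and change the sign of the form. We get an axis $(v,\varphi)$ with $v\in(\operatorname{int}L)\setminus K$ and $\varphi<0$ on $K\setminus\{0\}$. Let $U\subseteq(\operatorname{int}L)\setminus K$ be an open convex cone containing $v$, and let $Y$ be a set of non-zero generators of $K$.

Lemma 2.3 gives a certificate $(K_1,L_1,w)$ of value $\rho(n)$ with $K_1\ll L$ and $K\ll L_1$. Put
$$K':=K+K_1,\qquad L':=L\cap L_1 .$$
All generators of $K$ and of $K_1$ are interior to both $L$ and $L_1$, so $K'\ll L'$. A cone between $K'$ and $L'$ lies between $K_1$ and $L_1$, and (1.3) applies.

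Q.E.D.

**Corollary** *If $\mathrm{CR}(C)\le k$ holds on a set of cones which is dense in some interval, then it holds for all cones in $\mathbb R^n$. In particular, for $n\ge6$ the cones satisfying Conjecture A form a nowhere dense set.*

For instance, for $n\ge6$ there are counterexamples arbitrarily close to the non-negative orthant.

## 3. Random cones

An open dense set can have small measure, so probabilistic statements need further arguments. Write $x=(x',x_n)$, and let
$$S:=\{x\in\mathbb R^n:\|x'\|\le x_n\}$$
be the circular cone.

**Theorem 3.1** *Fix $n\ge3$. Let $C$ be generated by $N$ independent, uniformly distributed elements of $\{x\in S\cap\mathbb Z^n:1\le x_n\le T\}$. If $N\to\infty$ and $T/N^{2/n}\to\infty$, then with probability tending to 1, $C$ is full dimensional and $\mathrm{CR}(C)=\rho(n)$.*

The condition holds for example if $T\ge N$. As is customary for random polytopes (cf. Bárány and Larman (1988)), we look at many small caps, which behave almost independently.

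**Lemma 3.2** *Fix integers $k,s\ge1$ and reals $0<\alpha\le\beta$. For each $N$ draw $N$ independent points from a distribution $\mu$, which may depend on $N$. Suppose that for all large $N$ we have pairwise disjoint sets $E_{ij}$ $(1\le i\le k,\ 0\le j\le s)$ with*
$$N\mu(E_{i0})\le\beta,\qquad \alpha\le N\mu(E_{ij})\le\beta\quad(j\ge1).$$
*Call $i$ successful if $E_{i0}$ receives no point and each of $E_{i1},\dots,E_{is}$ receives exactly one. Then the upper limit of the probability that no $i$ is successful is at most $(1-\alpha^se^{-(s+1)\beta})^k$.*

**Proof.** Pass to a subsequence along which the upper limit is attained and all the numbers $N\mu(E_{ij})$ converge. The numbers of points in the sets $E_{ij}$ then converge in distribution to independent Poisson variables. In the limit the indices $i$ are successful independently, each with probability at least $\alpha^se^{-(s+1)\beta}$.

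Q.E.D.

**Proof of Theorem 3.1.** Identify the ray of $x\in S\setminus\{0\}$ with the point $x'/x_n$ of the closed unit ball $\Omega\subseteq\mathbb R^{n-1}$. Linear maps preserving $S$ act on $\Omega$. Let $\mu$ be the distribution on $\Omega$ of one random generator.

Let $\gamma\in SL_n(\mathbb Z)$ act on $(x_1,x_2,x_n)$ by the matrix
$$\begin{pmatrix}9&8&12\\8&9&12\\12&12&17\end{pmatrix}$$
and fix the other coordinates. It preserves $S$. Put $\xi:=(1,1,0,\dots,0)/\sqrt2\in\Omega$ and $\lambda:=17+12\sqrt2$. Then $\gamma$ multiplies $(\xi,1)$ by $\lambda$, multiplies $(-\xi,1)$ by $1/\lambda$, and fixes every vector orthogonal to both. Consequently
$$\lambda^{-m}\gamma^m(p,1)\longrightarrow\theta(p)\,(\xi,1),\qquad\text{where }\ \theta(p):=\frac{1+\langle p,\xi\rangle}{2},\tag{3.1}$$
uniformly for $p\in\Omega$, as $m\to\infty$. The function $\theta$ is positive on $\Omega$ except at $-\xi$.

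Apply Lemma 2.3 with $v=e_n$, $\varphi(x)=x_1$, $U=\operatorname{int}S$ and $Y=\{(-\xi,1)\}$. We get a certificate $(K,L,w)$ of value $\rho(n)$ with $K\ll S$ and $(-\xi,1)\in\operatorname{int}L$.

By (1.1) and (1.2) there are disjoint closed balls $O_1,\dots,O_s$ of positive radius in the interior of $\Omega$, such that any choice of one ray from each generates a cone between $K$ and $L$. For a small $\theta_0>0$, the convex set
$$E:=\{p\in\Omega:\theta(p)\ge\theta_0\}$$
contains all the $O_j$, and all the rays of $S$ outside $L$. Therefore, by (1.3):

(3.2) *Let $g\in GL_n(\mathbb Z)$ preserve $S$. If each $gO_j$ contains one generator of $C$, and $gE$ contains no further generator, then $gK\subseteq C\subseteq gL$ and $\mathrm{CR}(C)=\rho(n)$.*

We now choose $k$ such maps $g$, where $k$ is arbitrary but fixed. Let $\delta$ be the conjugate of $\gamma$ by the change of sign of $x_1$. It fixes $(\xi,0)$, and
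$$\delta^i(\xi,1)=\Big(\xi+\tfrac12(\lambda^i-\lambda^{-i})\,\bar\xi,\ c_i\Big),\qquad c_i:=\tfrac12(\lambda^i+\lambda^{-i}),$$
where $\bar\xi:=(-1,1,0,\dots,0)/\sqrt2$. These rays are different for $i=1,\dots,k$. Define the integer $m_i=m_i(N)$ by
$$1\le N\,(c_i\lambda^{m_i})^{-n}<\lambda^n,\tag{3.3}$$
and put $g_i:=\delta^i\gamma^{m_i}$. By (3.1), the set $g_iE$ shrinks to the ray of $\delta^i(\xi,1)$ as $N\to\infty$. So $g_1E,\dots,g_kE$ are disjoint for large $N$.

**Claim** *If $F$ is one of $E,O_1,\dots,O_s$, then*
$$\mu(g_iF)=(1+o(1))\,(c_i\lambda^{m_i})^{-n}\,\nu(F),\qquad\text{where }\ \nu(F):=\frac1{\operatorname{vol}\Omega}\int_F\theta(p)^{-n}\,dp .$$

The Jacobian of the action of $g_i$ at $p$ is the $(-n)$-th power of the last coordinate of $g_i(p,1)$. By (3.1), this coordinate is $(1+o(1))\,c_i\lambda^{m_i}\theta(p)$, uniformly on $E$. This proves the formula with $\operatorname{vol}(g_iF)/\operatorname{vol}\Omega$ in place of $\mu(g_iF)$.

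It remains to compare volumes with numbers of integer points. The part of the cone over $g_iF$ with $x_n\le T$ is a convex body. The cone over $F$ contains a fixed ball, so this body contains a ball whose radius is at least a constant times $T/(\|g_i\|\,\|g_i^{-1}\|)$. By (3.3),
$$\|g_i\|\,\|g_i^{-1}\|\le\lambda^{2(m_i+i)}=O(N^{2/n}),$$
so the radius tends to infinity. A convex body whose inradius tends to infinity contains $1+o(1)$ times its volume in integer points. The same applies to the part of $S$ with $x_n\le T$, and the Claim is proved.

Apply Lemma 3.2 with $E_{ij}:=g_iO_j$ for $j\ge1$, and $E_{i0}:=g_i(E\setminus\bigcup_jO_j)$. By the Claim and (3.3) we can take
$$\alpha:=\tfrac12\min_j\nu(O_j),\qquad\beta:=2\lambda^n\nu(E).$$
These numbers do not depend on $k$. If some $i$ is successful, (3.2) gives $\mathrm{CR}(C)=\rho(n)$. Since $k$ was arbitrary, the theorem follows.

Q.E.D.

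## 4. Random matrices

The previous proof used the integer symmetries of the circular cone. The orthant has only finitely many, so matrices with independent positive entries need a different argument.

**Theorem 4.1** *Let $C$ be generated by the columns of an $n\times N$ matrix whose entries are independent and uniformly distributed in $\{1,\dots,T\}$.*

**a.** *For fixed $N\ge n\ge2$, the probability that $C$ is full dimensional and $\mathrm{CR}(C)\ge\rho_s(n)$ tends to 1 as $T\to\infty$. In particular, for $N=n$ the probability that $\mathrm{CR}(C)=\rho_s(n)$ tends to 1.*

**b.** *For fixed $n\ge3$,*
$$\lim_{N\to\infty}\ \liminf_{T\to\infty}\ \Pr\big[\,C\text{ is full dimensional and }\mathrm{CR}(C)\ge\rho(n-1)+1\,\big]=1 .$$
*For $n\ge7$ this rank exceeds $n$.*

The idea is to magnify the cone near a facet or near an extreme ray. The shape of the cone then converges, while the lattice, for almost every cone, comes close to every possible position. Ergodicity is used in a similar way by Kontsevich and Suhov (1999) to study the convex hull of the integer points of a simplicial cone.

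For a real $n\times N$ matrix $X$, let $\mathrm{cone}(X)$ be generated by its columns. Call $X$ *$k$-stable* if its columns are non-zero and $K\ll\mathrm{cone}(X)\ll L$ for some certificate $(K,L,w)$ of value $k$.

By (1.2) the $k$-stable matrices form an open set. This set is invariant under $GL_n(\mathbb Z)$ and under positive scaling of the columns. By (1.3), an integer $k$-stable matrix generates a cone of rank at least $k$.

Our random matrix, divided by $T$, converges in distribution to a uniformly distributed $X\in[0,1]^{n\times N}$. Since stability is an open condition,
$$\liminf_{T\to\infty}\Pr[\,C\text{ is full dimensional and }\mathrm{CR}(C)\ge k\,]\ \ge\ \Pr[\,X\text{ is $k$-stable}\,].\tag{4.1}$$

**Lemma 4.2** *Let $W$ be an open set of real $n\times N$ matrices which is invariant under left multiplication by $GL_n(\mathbb R)$. Suppose that for every $X\in W$ there are $h\in GL_n(\mathbb R)$ and a diagonalizable $a\in SL_n(\mathbb R)$, $a\ne I$, with positive eigenvalues, such that the matrices $ha^tX$ $(t=1,2,\dots)$ converge to a $k$-stable matrix after positive scaling of their columns. Then almost every $X\in W$ is $k$-stable.*

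**Proof.** Let $G$ be the group of real matrices of determinant $\pm1$, and let $\Gamma:=GL_n(\mathbb Z)$. The space $\Gamma\backslash G=SL_n(\mathbb Z)\backslash SL_n(\mathbb R)$ has an invariant probability measure, which is positive on non-empty open sets. By the theorem of Moore (1966), *every closed non-compact subgroup of $SL_n(\mathbb R)$ acts ergodically on this space* (see Zimmer (1984), Section 2.2).

Fix $X\in W$, with its $h$ and $a$. After scaling we may suppose $h\in G$. Since stability is open, there are an open neighbourhood $V\subseteq G$ of $h$ and a number $t_0$ such that $h'a^tX$ is $k$-stable for all $h'\in V$ and $t\ge t_0$.

By Moore's theorem and the ergodic theorem, for almost every $g\in G$ the sequence $\Gamma ga^{-t}$ visits the image of $V$ infinitely often. For such a $g$ there are $u\in\Gamma$, $h'\in V$ and $t\ge t_0$ with $ug=h'a^t$. Hence $ugX$ is $k$-stable, and so is $gX$.

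Let $W_0$ be the set of matrices in $W$ which are not $k$-stable. We have shown that for every $X\in W$, the set of $g$ with $gX\in W_0$ has Haar measure zero. By Fubini's theorem there is a $g$ for which $\{X\in W:gX\in W_0\}=g^{-1}W_0$ has Lebesgue measure zero. So $W_0$ has measure zero.

Q.E.D.

**Proof of Theorem 4.1a.** Let $W$ consist of the matrices having $n-1$ independent columns such that all the other columns lie strictly on one side of their span. This set is open and invariant. It contains almost every $X\in[0,1]^{n\times N}$: if the columns are in general position, take those on a facet of $\mathrm{cone}(X)$.

For $X\in W$, choose $\Psi\in GL_n(\mathbb R)$ which sends these $n-1$ columns to $e_1,\dots,e_{n-1}$ and makes the last coordinate of the others positive. Put
$$a:=\Psi^{-1}\,\mathrm{diag}(\tfrac12,\dots,\tfrac12,\,2^{n-1})\,\Psi .$$
After scaling, the columns of $\Psi a^tX$ converge to $e_1,\dots,e_{n-1}$ and to copies of $e_n$.

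By Lemma 1.2 there is a certificate $(K,L,w)$ of value $\rho_s(n)$ with $K$ simplicial. The cone $K^\eta$ of (1.1) is simplicial too. Let $h_0$ be a linear map taking the orthant onto it. Lemma 4.2 applies with $h=h_0\Psi$ and $k=\rho_s(n)$, and (4.1) finishes the proof.

Q.E.D.

**Proof of Theorem 4.1b.** Put $d:=n-1$. Choose a cone $C_0\subseteq\mathbb R^d$ and a vector $w_0$ with $\ell_{C_0}(w_0)=\rho(d)$. The Hilbert basis of $C_0\times\mathbb R_+$ consists of that of $C_0$ and the vector $e_n$. So Lemma 1.2 gives a certificate
$$(C_0\times\mathbb R_+,\ L,\ (w_0,1))$$
of value $\rho(d)+1$. Take $C_1:=C_0^\eta$, with $\eta$ so small that $C_0\ll C_1$ and $C_1\times\mathbb R_+\ll L$.

Let $W$ be the set of matrices $X=(x_1,\dots,x_N)$ for which there are an index $i$ and a surjective linear map $q:\mathbb R^n\to\mathbb R^d$ with kernel $\mathbb Rx_i$, such that
$$q(x_j)\in\operatorname{int}C_1\quad(j\ne i),\qquad C_0\ll P:=\mathrm{cone}(q(x_j):j\neq i).\tag{4.2}$$
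Informally, $\mathrm{cone}(X)$ looks like $C_0$ along one of its extreme rays. The set $W$ is invariant under $GL_n(\mathbb R)$. It is open by (1.2), since $q$ can be varied continuously with $x_i$. By (4.1) it is enough to prove the following two claims.

**Claim 1** *Almost every $X\in W$ is $(\rho(d)+1)$-stable.*

Let $X\in W$. Choose a linear form $\tau$ with $\tau(x_i)=1$, and put
$$\Psi:=(q,\tau),\qquad a:=\Psi^{-1}\,\mathrm{diag}(2,\dots,2,\,2^{-d})\,\Psi .$$
After scaling, the columns of $\Psi a^tX$ converge to $e_n$ and to the vectors $(q(x_j),0)$, $j\ne i$. These generate $P\times\mathbb R_+$, and $P\times\mathbb R_+\ll L$.

Take $c\in C_0\setminus\{0\}$ and a form $\sigma$ which is positive on $C_0\setminus\{0\}$. For small $\varepsilon>0$ define $h_0$ by
$$h_0^{-1}(y,r):=(y+\varepsilon rc,\ r+\varepsilon\sigma(y)).$$
If $(y,r)$ is a non-zero vector of $C_0\times\mathbb R_+$, then the first component of this image lies in $C_0\setminus\{0\}\subseteq\operatorname{int}P$, and the second is positive. Since $h_0$ is also close to the identity,
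$$C_0\times\mathbb R_+\ \ll\ h_0(P\times\mathbb R_+)\ \ll\ L .$$
Lemma 4.2 applies with $h=h_0\Psi$, and Claim 1 is proved.

**Claim 2** *For uniformly distributed $X\in[0,1]^{n\times N}$, the probability that $X\in W$ tends to 1 as $N\to\infty$.*

Represent a column $x$ by the point $p=x'/x_n\in\mathbb R^d_+$. On $[0,1]^d$ this point has constant density $1/n$.

Choose $A\in GL_d(\mathbb R)$ with $\mathbb R^d_+\ll AC_0$. By (1.1) and (1.2) there are disjoint small balls $O_1,\dots,O_s$ in the interior of $\mathbb R^d_+$ such that
$$AC_0\ll\mathrm{cone}(o_2-o_1,\dots,o_s-o_1)\ll AC_1\qquad\text{whenever } o_j\in O_j .$$
Since $\mathbb R^d_+\ll AC_1$, there is a cube $Q=[0,R]^d$, containing these balls, such that $p-o_1\in\operatorname{int}AC_1$ for all $p\in\mathbb R^d_+\setminus Q$ and $o_1\in O_1$.

Let $D$ be a positive diagonal matrix. Suppose that $DQ$ contains exactly $s$ of the random points, namely one point $Do_j$ in each $DO_j$. Then $X\in W$, because the map $q(x):=A^{-1}(D^{-1}x'-x_no_1)$ satisfies (4.2).

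Fix $k$, and distinct numbers $\eta_1,\dots,\eta_k\in[0,1/d)$. As $d\ge2$, we may put
$$D_i:=N^{-1/d}\,\mathrm{diag}(N^{\eta_i},N^{-\eta_i},1,\dots,1).$$
Each $D_i$ has determinant $1/N$, and $D_iQ\subseteq[0,1]^d$ for large $N$. Let $Z$ be the union of the pairwise intersections of the boxes $D_iQ$. It has volume $o(1/N)$, so with probability tending to 1 it receives no point.

Apply Lemma 3.2 to the sets
$$E_{ij}:=(D_iO_j)\setminus Z\quad(j\ge1),\qquad E_{i0}:=D_i\Big(Q\setminus\bigcup_jO_j\Big)\setminus Z,$$
with $\alpha:=\min_j\operatorname{vol}(O_j)/(2n)$ and $\beta:=\operatorname{vol}(Q)/n$. If some $i$ is successful and $Z$ receives no point, then $X\in W$. The numbers $\alpha$ and $\beta$ do not depend on $k$, so Claim 2 follows by letting $k\to\infty$.

Q.E.D.

## 5. Most vectors and all vectors

Aliev, Henk, Hogan, Kuhlmann and Oertel (2022) proved that $\mathrm{CR}^a(C)\le\lfloor 3n/2\rfloor$. In view of Theorem 1.1c one might hope that the two ranks always agree, so that this bound would hold for every integer vector. The next theorem shows that they differ for $n\ge12$, and that the difference can be linear in $n$.

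**Theorem 5.1** *Let $n\ge6$. Every interval contains a cone $C$ with*
$$\mathrm{CR}^a(C)=n+1\qquad\text{and}\qquad\mathrm{CR}(C)=\rho(n)\ge\lfloor 7n/6\rfloor .$$

The rank is fixed on a whole subinterval by Theorem 2.1. This leaves us free to choose the arithmetic of the generators.

**Lemma 5.2** *Let $n\ge3$. Every interval contains a cone $C$ which is the union of finitely many simplicial cones $\mathrm{cone}(B)$ with the following property: $B$ consists of $n$ Hilbert basis elements of $C$, and together with one further Hilbert basis element it generates the lattice $\mathbb Z^n$.*

**Proof.** Take a cone in the interval, and a polytope which is a cross-section of it. A stellar subdivision of the boundary of a polytope can be realized by adding a vertex arbitrarily close to the face being subdivided (Ewald and Shephard (1974)). Doing this for the proper faces, in order of decreasing dimension, realizes the barycentric subdivision.

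Colour each vertex by the dimension of the face it comes from. We get a cone in the interval whose facets are simplicial, and whose extreme rays $r_1,\dots,r_N$ have colours $1,\dots,n-1$, with each facet having one ray of each colour. Here $N\ge n+1$.

The face lattice of a simplicial polytope does not change under small movements of its vertices. Hence there are open cones $U_i$ around the rays $r_i$, such that any integer vectors $a_i\in U_i$ generate a cone in the interval with this same face lattice. Now give $r_1$ the new colour $n$, and write $\chi(i)$ for the colour of $r_i$.

Call a prime *small* if it is at most $2^N$, and *large* otherwise. We choose $a_i\in U_i\cap\mathbb Z^n$ one after the other, so that the following hold.

(i) *$a_i\equiv e_{\chi(i)}$ modulo every small prime.*

(ii) *Any set of at most $n$ of the vectors is linearly independent.*

(iii) *Any set $J$ of at most $n+1$ of the vectors has rank at least $|J|-1$ modulo every large prime.*

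Suppose $a_1,\dots,a_{i-1}$ have been chosen. Call a set $J$ of at most $n$ of them *critical* for the large prime $p$ if it is dependent modulo $p$. By (ii), only finitely many primes have critical sets. For each of these primes there are fewer than $p$ critical sets, and each spans a proper subspace of $\mathbb F_p^n$. So some residue class modulo $p$ lies in none of these subspaces.

By the Chinese remainder theorem, these classes and condition (i) together define a coset of a full dimensional sublattice. The open cone $U_i$ contains arbitrarily large balls avoiding any given finite set of hyperplanes. So we can choose $a_i\in U_i$ in this coset so that (ii) is kept.

Condition (iii) is kept too. Consider $J\cup\{a_i\}$ with $|J|\le n$. If $J$ is independent modulo $p$, there is nothing to prove. If $J$ is critical, it has rank $|J|-1$ by (iii), and $a_i$ raises this rank.

Let $C:=\mathrm{cone}(a_1,\dots,a_N)$. It is the union of the cones $\mathrm{cone}(B)$, where $B$ consists of $a_1$ and the generators of a facet not containing $a_1$. Such a $B$ has all $n$ colours, so by (i) it has rank $n$ modulo every small prime. If $a$ is any further generator, then by (iii) the set $B\cup\{a\}$ has rank $n$ modulo every large prime. Hence $B\cup\{a\}$ generates $\mathbb Z^n$.

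Finally, replace each $a_i$ by the primitive vector on its ray. The sets $B\cup\{a\}$ still generate $\mathbb Z^n$, and primitive vectors on extreme rays belong to the Hilbert basis.

Q.E.D.

**Proof of Theorem 5.1.** By Theorem 2.1 we may pass to a subinterval in which every cone has rank $\rho(n)$. Let $C$ be the cone given by Lemma 5.2 in this subinterval.

The step from generating the lattice to representing most vectors is a standard one (cf. Bruns, Gubeladze and Trung (2002), Section 4.2). Let $B$ be as in the lemma, let $a$ be its further Hilbert basis element, and put $\Delta:=|\det B|$. The group $\mathbb Z^n/\mathbb ZB$ has order $\Delta$ and is generated by $a$. So for every $w\in\mathbb Z^n$ there is an integer $j$ with $0\le j<\Delta$ such that $w-ja$ is an integer combination of $B$.

Let $M$ be the largest absolute value of a coordinate of $a$ in the basis $B$. If all coordinates of $w$ in this basis are at least $\Delta M$, then the combination is non-negative, and $\ell_C(w)\le n+1$.

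The other integer vectors of $\mathrm{cone}(B)$ lie within bounded distance of its facets. There are $O(R^{n-1})$ of them in $[-R,R]^n$. Hence $\mathrm{CR}^a(C)\le n+1$.

The vectors with $\ell_C(w)<n$ lie in finitely many hyperplanes, so $\mathrm{CR}^a(C)\ge n$. Since $\mathrm{CR}(C)>n$, Theorem 1.1c excludes equality here.

Q.E.D.

## 6. Other remarks

**I. Redundant elements**

A *Hilbert generating system* of $C$ is a finite subset of $C\cap\mathbb Z^n$ containing the Hilbert basis. Its other elements are *redundant*. Sebő (1990) asked for generating systems which satisfy his conjectures and have few redundant elements. For $n\ge6$ their number cannot be bounded in terms of the dimension, even inside an interval.

**Theorem 6.1** *Let $n\ge6$ and $k\ge1$. Every interval has a subinterval in which every cone $C$ has the following property. If each vector of $C\cap\mathbb Z^n$ is a non-negative integer combination of at most $n$ elements of a Hilbert generating system, then this system has at least $k$ redundant elements.*

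**Proof.** In the proof of Theorem 2.1 we chose $U$ disjoint from $K$. So the new cone $K_1$ meets $K$ only in $0$. Repeat the construction $k$ times, each time starting from the pair $K'\ll L'$ just obtained.

We get certificates $(K_i,L_i,w_i)$, $i=1,\dots,k$, of value $\rho(n)>n$, whose inner cones pairwise meet only in $0$. Every cone $C$ of the last interval lies between $K_i$ and $L_i$ for all $i$. A representation of $w_i$ with at most $n$ vectors must use a non-zero redundant element, and this element lies in $D(C,w_i)\subseteq K_i$. These $k$ elements are different.

Q.E.D.

**II. Dimensions 4 and 5, and simplicial cones**

Theorems 2.1 and 3.1 do not need the value of $\rho(n)$. In each of the dimensions 4 and 5 they give an alternative. Either every cone has rank $n$, or the cones of rank $n$ are nowhere dense and have probability tending to 0 in the model of Theorem 3.1.

Similarly, Kuhlmann (2023) asks whether every simplicial cone has rank $n$. By Theorem 4.1a, in each dimension this holds either for all simplicial cones, or only for a set of positive square integer matrices of density zero.

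We have not estimated how large $N$ and $T$ must be before the failure becomes likely. The success probabilities in Lemma 3.2 depend on the certificate and may be extremely small. So our results are compatible with the outcome of the computer searches.

**III. Summary**

For fixed $n\ge6$ the picture is as follows:

$$\begin{array}{ll}
\mathrm{CR}=n & \text{on a nowhere dense set of cones;}\\
\mathrm{CR}=\rho(n) & \text{on a set containing an open dense set;}\\
\mathrm{CR}=\rho(n)\ \text{ and }\ \mathrm{CR}^a=n+1\quad & \text{on a dense set.}
\end{array}$$

These statements concern arbitrary cones. We make no claim about the narrower class of cones over normal polytopes.
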